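# Optimal Stationarity Exponents for the Whole Sequence of Test Points in Deterministic Nonsmooth Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The quasi-monotone methods of Nesterov and Shikhman make every test point nearly optimal in function value. We determine how fast every test point can become nearly *stationary*. The setting is Lipschitz convex minimization in Euclidean space by deterministic first-order methods, with worst-case bounds independent of the dimension. When the distance to a minimizer is bounded, the worst-case proximal residual of standard double averaging has exponent 1/4. We prove that the best exponent over all methods is exactly 3/8, although a single output point can reach 1/2 up to logarithms. The matching method needs no function values and keeps the optimal error O(t^{-1/2}) in the objective. When only the initial objective gap is bounded, the best exponent is 3/10. For both classes, we also find all pairs of power rates at which every test point can have an ε-subgradient of norm at most δ.

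**Keywords** Nonsmooth convex optimization · Subgradient methods · Lower complexity bounds · Stationarity · Primal-dual methods

**Mathematics Subject Classification** 90C25 · 90C60 · 68Q25

## 1 Introduction

The classical theory of subgradient methods [1, 2] judges a method by the point that it outputs. Nemirovski and Yudin [3] showed that in high dimension the error of this point after $t$ oracle calls is at best of order $t^{-1/2}$. Mirror descent [3] and dual averaging [4] reach this order at an average of their test points. The test points themselves may be much worse.

This distinction matters when a test point is a decision that takes effect, such as a price or a tax. Nesterov and Shikhman [5] designed their *quasi-monotone* methods for that situation, and proved the rate $t^{-1/2}$ for all test points. Thus, as far as the objective value is concerned, controlling the whole sequence costs only a constant factor.

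A regulator, however, wants a price to be close to an equilibrium. There should be a production plan that nearly meets the constraints and is nearly the most profitable one at this price. For the dual objective, this is approximate stationarity. A small objective error implies some stationarity, but much less than can be obtained at a single output point. This leads to the question:

*How stationary can all test points of a method be?*

We answer it on the scale of power rates, for deterministic methods with dimension-independent guarantees. The stationarity implied by [5] can be improved polynomially, with no loss in the order of the objective error. But the improvement stops polynomially short of what is possible for an output point. For stationarity, quasi-monotonicity has a price, and we compute its exponent.

## 2 Comparative Analysis of Known Guarantees

We study the problem

$$f_*:=\inf_{x\in Q}f(x),\tag{1}$$

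where $Q\subseteq\mathbb R^n$ is closed and convex, $0\in Q$, and $f:\mathbb R^n\to\mathbb R$ is convex and 1-Lipschitz in the Euclidean norm. We use two normalized classes, each containing problems of all dimensions:

- $\mathcal P_0$: problem (1) has a solution $x_*$ with $\|x_*\|\le1$.
- $\mathcal P_1$: $f(0)-f_*\le1$, and a solution need not exist.

The second class arises for Lagrangian duals without a constraint qualification, as in [5, Sect. 4.2].

A *method* knows $n$ and $Q$ and chooses test points $x_1,x_2,\ldots\in Q$ deterministically from the previous answers of the oracle. The oracle returns $f(x_t)$ and a subgradient $\nabla f(x_t)$. Guarantees must hold for every choice of these subgradients.

We call $x\in Q$ *$(\varepsilon,\delta)$-stationary* if

$$f(y)\ge f(x)-\varepsilon-\delta\|y-x\|,\qquad y\in Q.\tag{2}$$

Equivalently, the restriction of $f$ to $Q$ has an $\varepsilon$-subgradient at $x$ of norm at most $\delta$. This is the usual stopping test of bundle methods. A scalar measure of stationarity is the *proximal residual*

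$$\rho(x)=\|x-\operatorname{prox}(x)\|,\qquad \operatorname{prox}(x)=\arg\min_{y\in Q}\{f(y)+\tfrac12\|y-x\|^2\}.$$

It is the norm of the gradient of the Moreau envelope. The two notions are linked by a standard form of the Brøndsted–Rockafellar theorem [6].

**Lemma 2.1** *Let $x$ be $(\varepsilon,\delta)$-stationary. Then $\rho(x)\le\delta+\sqrt\varepsilon$. If $Q=\mathbb R^n$ and $\varepsilon,\delta>0$, then some point $y$ satisfies $\|y-x\|\le2\varepsilon/\delta$ and $\operatorname{dist}(0,\partial f(y))\le2\delta$.*

*Proof* Let $y$ minimize $f+\|\cdot-x\|^2/(2\mu)$ on $Q$, and put $g=(x-y)/\mu$. Then

$$\mu\|g\|^2\le f(x)-f(y)\le\varepsilon+\delta\mu\|g\|,$$

so $\|g\|\le\delta+\sqrt{\varepsilon/\mu}$. Take $\mu=1$ and $\mu=\varepsilon/\delta^2$. □

On $\mathcal P_0$, it is enough to work on the bounded set $Q'=\{x\in Q:\|x\|\le2\}$.

**Lemma 2.2** *Consider a problem in $\mathcal P_0$, a point $x\in Q'$, and a convex function $\psi\le f$. If $\psi(y)\ge f(x)-\varepsilon-\delta\|y-x\|$ on $Q'$, then the same inequality holds on $Q$ with $\varepsilon+4\delta$ in place of $\delta$.*

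*Proof* For $y\in Q$, put $r=\|y-x\|$ and $y'=(y+rx_*)/(1+r)$. Then $y'\in Q'$ and $(1+r)\|y'-x\|\le4r$. Since $\psi(x_*)\le f(x)$,

$$\psi(y)\ge(1+r)\psi(y')-r\psi(x_*)\ge f(x)-(1+r)\varepsilon-4\delta r.\qquad\square$$

For a single output point, Davis and Drusvyatskiy [7], building on Allen-Zhu [8], obtain residual $\eta$ on bounded sets in $O(\eta^{-2}\log^3(1/\eta))$ calls. This bound extends to $\mathcal P_0$. Indeed, if $x$ has residual $\eta$ relative to $Q'$, then its proximal point is $(0,4\eta)$-stationary on $Q$ by Lemma 2.2. Since $\rho$ is 1-Lipschitz, $\rho(x)\le5\eta$.

For the whole sequence, consider the Euclidean method with double simple averaging [5, (34), (38)], with a fixed $\gamma>0$ and $x_1=0$:

$$x_t^+=\pi_Q\Big(-\frac1{\gamma\sqrt t}\sum_{j=1}^t\nabla f(x_j)\Big),\qquad x_{t+1}=\frac{t\,x_t+x_t^+}{t+1}.\tag{3}$$

On $\mathcal P_0$ it satisfies $f(x_t)-f_*\le(\gamma/2+1/\gamma)t^{-1/2}$ by [5, Corollary 3.4]. Hence $\rho(x_t)=O(t^{-1/4})$. For this method the exponent cannot be increased.

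*Example 2.1* Take an integer $k\ge\max\{4,\gamma\}$, and put $T=k^4$ and $p=\frac1T\sum_{j<T}\sqrt{j/T}\le\frac23$. Let $f:\mathbb R\to\mathbb R$ have slope $-\gamma/k^2$ to the left of $p$ and slope $\gamma/(16k)$ to the right. At $p$, the oracle returns the left slope.

The points of (3) increase up to $x_T=p$. For $T\le j<T+k^3$ we have $x_j^+\ge\frac{15}{16}(1+1/k)^{-1/2}\ge\frac56$. Therefore, at $t=T+k^3$,

$$x_t-p\ge\frac{k^3}{6t}\ge\frac1{12k},\qquad \rho(x_t)=\min\Big\{x_t-p,\frac{\gamma}{16k}\Big\}\ge\frac{\min\{1,\gamma\}}{16}\,t^{-1/4}.$$

Later results on last iterates include anytime online-to-batch conversion [9], exact bounds for the subgradient method [10], and the optimal anytime rate for predetermined step sizes [11]. These concern objective values. Kornowski and Shamir [12] give upper and lower bounds for finding one point that is stationary in the sense of Goldstein, a notion different from (2). Vernimmen and Glineur [13] study anytime limits for the gradient norm, but for smooth functions and nonadaptive methods. We know of no earlier lower bound that separates the stationarity of all test points from that of an output point for arbitrary deterministic methods on these classes.

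Call a pair $a,b>0$ *attainable* on a class if there are a method and a constant $C$ such that, for every problem of the class and every $t\ge1$, the point $x_t$ is $(Ct^{-a},Ct^{-b})$-stationary. Our main result is the following.

**Theorem 2.1** *For deterministic methods, with constants independent of the problem and of its dimension:*

1. *A pair $(a,b)$ is attainable on $\mathcal P_0$ if and only if either $a\le\frac12$, or $a\le1$ and $2a+4b\le3$.*
2. *A pair $(a,b)$ is attainable on $\mathcal P_1$ if and only if $a+b\le1$ and $2a+6b\le3$.*
3. *The bound $\rho(x_t)\le Ct^{-b}$ for all $t$ can be guaranteed on $\mathcal P_0$ if and only if $b\le\frac38$, and on $\mathcal P_1$ if and only if $b\le\frac3{10}$.*

*The lower bounds hold already for $Q=\mathbb R^n$. The upper bounds need no function values, and on $\mathcal P_0$ they hold together with $f(x_t)-f_*\le Ct^{-1/2}$ for all $t$.*

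The objective bound of [5] gives exactly the region $a\le\frac12$ of the first item.

**Contents** Section 3 proves the lower bounds. Section 4 constructs the matching method and completes the proof of Theorem 2.1. Section 5 applies the results to the taxation model of [5].

**Notation** We write $\pi_Q$ for the Euclidean projection onto $Q$, and $\tau_+=\max\{\tau,0\}$. The *slope* of an affine function is its gradient. Constants in $O(\cdot)$ do not depend on the problem, its dimension, or the time.

## 3 Lower Complexity Bounds

The hard function is a long valley with a small slope and many slight bends. A method whose test points are nearly stationary must follow the bottom of the valley. To pass a bend, it has to discover a new block of coordinates, at one oracle call per coordinate.

### 3.1 A Valley with Many Bends

Fix positive integers $n_0$ and $n_1\le\dots\le n_J$, positive numbers $Z,\sigma,\theta_1,\dots,\theta_J$, and thresholds $0=c_0=c_1\le c_2\le\dots\le c_J$. Put $\theta_0=\sigma$ and assume

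$$n_0\sigma^2\le\frac1{16},\qquad\sum_{j=1}^Jn_j\theta_j^2\le\frac14.\tag{4}$$

Let the vectors $e$ and $e_{j,k}$, for $0\le j\le J$ and $1\le k\le2n_j$, be orthonormal. Define $z(x)=\langle e,x\rangle$ and

$$\phi_j(x)=\Big(\max_{1\le k\le2n_j}\big[\theta_j(z(x)-c_j)-\langle e_{j,k},x\rangle\big]\Big)_+,$$

$$F_j(x)=\sigma(Z-z(x))_++\phi_0(x)+\Big(\sum_{l=1}^j\phi_l(x)^2\Big)^{1/2},\qquad0\le j\le J.\tag{5}$$

The term $\phi_0$ will hide the direction $e$ during the first calls. The vector $w=e+\sum_{j,k}\theta_je_{j,k}$ satisfies

$$\|w\|\le\sqrt2,\qquad z(w)=1,\qquad\phi_j(x+\tau w)=\phi_j(x)\quad(\tau\in\mathbb R).\tag{6}$$

**Lemma 3.1** *Let $i\in\{0,1\}$ and $Z=\frac12\sigma^{-i}$. Then:*

1. *The unconstrained problem with objective $\frac12F_j$ belongs to $\mathcal P_i$.*
2. *If $z(y)<Z$, then all subgradients of $F_j$ at $y$ have norm at least $\sigma/\sqrt2$.*
3. *If $j\ge1$ and $\phi_j(y)>0$, then all subgradients of $F_j$ at $y$ have norm at least $(2n_j)^{-1/2}$.*

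*Proof* The functions $\phi_l$ are convex and nonnegative, so $F_j$ is convex. For a displacement $h$, let $h_l$ be its projection onto the span of the vectors $e_{l,k}$. The change of $\phi_l$ is at most $\theta_l|z(h)|+\|h_l\|$ in absolute value. By (4), the change of $F_j$ is at most

$$\big(2\sigma+\tfrac12\big)|z(h)|+\|h_0\|+\Big(\sum_{l\ge1}\|h_l\|^2\Big)^{1/2}\le\sqrt3\,\|h\|.$$

Further, $F_j\ge0$, $F_j(0)=\sigma Z$, and $F_j(Zw)=0$ by (6). This proves the first item.

If $z(y)<Z$, then $F_j$ decreases from $y$ along $w$ at the rate $\sigma$. This proves the second item.

For the third, put $\Phi=(\sum_{l=1}^j\phi_l(y)^2)^{1/2}>0$ and $h=\sum_{l=1}^j\phi_l(y)\sum_ke_{l,k}$. The shift by $h$ makes $\phi_1,\dots,\phi_j$ vanish and does not change $z$ or $\phi_0$. Thus $F_j(y+h)=F_j(y)-\Phi$, while $\|h\|\le\sqrt{2n_j}\,\Phi$. □

The Euclidean norm across blocks in (5) is what gives both a bounded Lipschitz constant and a bound in item 3 that does not depend on the number of bends.

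### 3.2 The Cost of Following the Bends

We prove the main lower bound under a requirement weaker than (2).

**Theorem 3.1** *Let $i\in\{0,1\}$, $a>0$, $0<b\le\frac12$, and $C\ge1$. Suppose that a method has the following property. For every unconstrained problem in $\mathcal P_i$ and every $t\ge1$, there is a point $y_t$ with*

$$\|y_t-x_t\|\le r_t:=Ct^{b-a},\qquad\operatorname{dist}(0,\partial f(y_t))\le\delta_t:=Ct^{-b}.\tag{7}$$

*Then $2a+(4+2i)b\le3$.*

*Proof* **Parameters.** Choose $t_1$ with $\delta_{t_1}\le\frac13$. Put $t_0=1$, $n_0=t_1-1$, and

$$n_j=\lfloor\delta_{t_j}^{-2}/9\rfloor,\qquad t_{j+1}=t_j+n_j,\qquad j\ge1.$$

*Block $j$* consists of the times $t_j\le t<t_{j+1}$. Let $T=t_{J+1}-1$, $\sigma=3\delta_T$, and $Z=\frac12\sigma^{-i}$, where $J$ is large enough that $n_0\sigma^2\le\frac1{16}$. For $1\le j\le J$, let $R_j$ be the maximum of $r_t$ over block $j$, and set

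$$S=\sum_{j=1}^JR_j^{2/3},\qquad\theta_j=\frac{R_j^{1/3}}{2\sqrt{n_jS}},\qquad c_{j+1}=c_j+\frac{2R_j}{\theta_j\sqrt{n_j}}.$$

Then (4) holds and $c_{J+1}=4S^{3/2}$.

**The oracle.** We run the method in dimension $3T+1$ and choose the vectors during the run, as in the resisting oracle of [3]. Each new vector is a unit vector orthogonal to all earlier vectors and to all test points announced so far.

When the $k$th point $x_t$ of block $j$ is announced, we choose $e_{j,k}$. At the end of the block, we choose its remaining $n_j$ vectors. At the end of block 0, we also choose $e$.

The answer at $x_t$ consists of the value and a subgradient of $\frac12F^t$, where $F^t$ is defined as follows. In block 0,

$$F^t(x)=\sigma Z+\max_{k'\le k}\,[-\langle e_{0,k'},x\rangle].$$

In block $j\ge1$, the function $F^t$ is $F_j$ with the maximum in $\phi_j$ restricted to the indices $k'\le k$.

In both cases $F^t\le F_j$ everywhere, with equality at $x_t$. Indeed, each omitted affine piece of $\phi_j$ takes the same value at $x_t$ as the $k$th piece. For block 0 we also use $\theta_0=\sigma$ and $z(x_t)=0$. Hence the answer is valid for $\frac12F_j$.

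For $l>j$ we have $\phi_l(x_t)=\theta_l(z(x_t)-c_l)_+$. So the answer remains valid for every $\frac12F_l$ with $l>j$, provided that

$$z(x_t)\le c_{j+1}\qquad\text{for }t\text{ in block }j.\tag{8}$$

**Proof of (8).** For $j=0$ both sides are zero. Let $j\ge1$, and assume (8) for the earlier blocks. Then the run up to the end of block $j$ is a valid run on $\frac12F_j$.

For $t$ in block $j$, take the point $y_t$ given by (7) for this function. Then $F_j$ has a subgradient at $y_t$ of norm at most $2\delta_t<(2n_j)^{-1/2}$. By Lemma 3.1, $\phi_j(y_t)=0$.

The point $x_t$ is orthogonal to the $n_j$ vectors $e_{j,k}$ with $k>n_j$. Therefore one of them satisfies $\langle e_{j,k},y_t\rangle\le R_j/\sqrt{n_j}$. Since $\phi_j(y_t)=0$,

$$z(y_t)\le c_j+\frac{R_j}{\theta_j\sqrt{n_j}}.\tag{9}$$

Now $z(x_t)\le z(y_t)+R_j$ and $\theta_j\sqrt{n_j}\le1$, which gives (8).

**Conclusion.** At time $T$ we have $2\delta_T<\sigma/\sqrt2$. By Lemma 3.1, $z(y_T)\ge Z$. Together with (9), this yields $Z\le4S^{3/2}$.

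For $j\ge1$ we have $n_j\le t_j$. Hence, for $t$ in block $j$, we have $R_j\le2^{|a-b|}r_t$ and $1/n_j\le18\delta_{t_j}^2\le36\delta_t^2$. Writing $R_j^{2/3}$ as a sum of $n_j$ equal terms, we obtain

$$Z^{2/3}\le C_1\sum_{t=t_1}^Tt^{-(2a+4b)/3},\tag{10}$$

where $C_1$ depends only on $a,b,C$.

If $i=0$, then $Z=\frac12$. Since $t_1$ can be arbitrarily large, the series in (10) must diverge. Thus $2a+4b\le3$.

If $i=1$, then $Z=T^b/(6C)$. Fixing $t_1$ and letting $J\to\infty$ gives $\frac23b\le(1-\frac{2a+4b}3)_+$. Since $b>0$, this means $2a+6b\le3$. □

### 3.3 The Cost of an Unknown Endpoint

The second obstruction is simpler. The valley may end just beyond the explored region, and this limits the length of each step.

**Theorem 3.2** *If $(a,b)$ is attainable on the unconstrained problems of $\mathcal P_i$, then $a+ib\le1$.*

*Proof* Put $\varepsilon_t=Ct^{-a}$ and $\delta_t=Ct^{-b}$. Choose $t_1\ge2$ with $\delta_{t_1}\le\frac1{12}$. Let $n_0=t_1-1$, take $\sigma>0$ with $n_0\sigma^2\le\frac1{16}$, and put $Z=\frac12\sigma^{-i}$ and $J=0$. Play block 0 as above, and then continue the run on $\frac12F_0$.

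Fix $t\ge t_1$, and put $c=\max_{k<t}z(x_k)\ge0$ and $G=F_0+(z-c)_+$. The function $G$ is nonnegative, has Lipschitz constant at most $\sqrt{1+(1+2\sigma)^2}<2$, and is minimized at $\min\{c,Z\}w$. Also $G(0)=\sigma Z$. So $\frac12G$ defines a problem in $\mathcal P_i$, and all answers before time $t$ are valid for it.

If $z(x_t)=c+\tau$ with $\tau>0$, then (2) for $\frac12G$ with $y=x_t-\tau w$ gives

$$(1-\sigma)\tau\le2\varepsilon_t+3\delta_t\tau.$$

Thus $\tau\le4\varepsilon_t$, and $z(x_T)\le4\sum_{t=t_1}^T\varepsilon_t$ for every $T\ge t_1$.

Suppose that $\sigma\ge6\delta_T$ and $\sigma Z>8\varepsilon_T$. Then $z(x_T)>Z/2$, since otherwise $y=x_T+\frac Z2w$ would violate (2) for $\frac12F_0$. Therefore

$$Z<8\sum_{t=t_1}^T\varepsilon_t.$$

For $i=0$, fix $\sigma$ and let $T\to\infty$. All tails of $\sum\varepsilon_t$ are at least $\frac1{16}$, so $a\le1$. For $i=1$, take $\sigma=6\delta_T$ with $T$ large. Then $T^b=O(\sum_{t\le T}t^{-a})$, so $a+b\le1$. □

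## 4 A Method with Two Aggregates

In this section we replace $f$ by $f/2$, so that $\|\nabla f\|\le\frac12$. This affects only constants.

The method keeps a *center* $x\in Q$. A *minorant* is an affine function $\ell\le f$ on $Q$, and its *error* is

$$\operatorname{err}(\ell)=f(x)-\ell(x)\ge0.$$

We use two minorants. The first one, $\ell$ with slope $s$, has a small error and certifies stationarity. The second one, $\ell_d$ with slope $d$, may have a much larger error, and its slope tracks the direction of the valley. Only $x$, $s$, and $d$ have to be stored. The constant terms of the minorants appear only in the analysis.

Short convex combinations of subgradients, serious and null steps, and aggregation come from Wolfe [14], Lemaréchal [15], and Kiwiel [16]. Correcting a subgradient by a normal vector is a familiar way to treat constraints (cf. [17]). The new ingredient is the speed rule in scheme (13) below.

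### 4.1 Elementary Operations

Fix a step size $\lambda>0$.

> **Step$(v,\omega)$**  (11)
>
> 1. Call the oracle at $x'=\pi_Q(x-\lambda v)$. Let $\nu$ be the unit vector along $x-\lambda v-x'$, or $\nu=0$ if this difference is zero.
> 2. Put $g=\nabla f(x')+2\nu$, $\ q=\langle s-g,v\rangle$, and $\alpha=\frac1{16}\min\{q_+,\omega\}$.
> 3. Replace $\ell$ by $(1-\alpha)\ell+\alpha\ell'$, where $\ell'(y)=f(x')+\langle g,y-x'\rangle$. The new slope is $s^+=s+\alpha(g-s)$.
> 4. If $q\le\omega$, move the center to $x'$ (*serious step*). Otherwise keep it (*null step*).

Since $\nu$ is normal to $Q$ at $x'$, the function $\ell'$ is a minorant.

**Lemma 4.1** *Let $\|s\|\le1$, $\|v\|\le1$, $0<\omega\le1$, and $\operatorname{err}(\ell)\le16\lambda$. Then:*

1. *For every affine function $\psi$ with slope $c$, $\|c\|\le1$, we have $(f-\psi)(x')-(f-\psi)(x)\le\lambda\langle c-g,v\rangle$.*
2. *After the step, $\operatorname{err}(\ell)\le16\lambda$.*
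3. *$\|s^+-s\|\le4\alpha$ and $\|v+s^+-s\|^2\le\|v\|^2-16\alpha^2$.*

*Proof* Since $f(x)\ge\ell'(x)$, the difference in item 1 is at most $\langle g-c,x'-x\rangle$. Here $x'-x=-\lambda v-\tau\nu$ with $\tau\ge0$, and $\langle g-c,\nu\rangle\ge0$. This proves item 1.

In a serious step, $q\le16\alpha$ and $\ell'$ has zero error at the new center. By item 1, the new error is at most

$$(1-\alpha)(16\lambda+\lambda q)\le16\lambda(1-\alpha^2).$$

In a null step, $\operatorname{err}(\ell')\le3\|x-x'\|\le3\lambda$. This proves item 2.

Finally, $\|g-s\|\le4$ and $\alpha q\ge16\alpha^2$. Hence $\|v+\alpha(g-s)\|^2\le\|v\|^2-2\alpha q+16\alpha^2\le\|v\|^2-16\alpha^2$. □

The next procedure brings $s$ close to the slope of a given minorant $\ell_d$.

> **Align$(d,\tau)$**  (12)
>
> While $\|s-d\|>\tau$, perform Step$(s-d,\ \frac12\|s-d\|^2)$.

**Lemma 4.2** *Suppose that initially $\|d\|\le\tau/2$, $\|d\|+\|s-d\|\le1$, $\operatorname{err}(\ell)\le16\lambda$, and $\operatorname{err}(\ell_d)\le E$. Then (12) makes at most $(64+2E/\lambda)/\tau^2$ steps. It preserves the bound $\operatorname{err}(\ell)\le16\lambda$, and the quantities $\|s-d\|$, $\operatorname{err}(\ell_d)$, and $f(x)$ do not increase.*

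*Proof* Put $u=s-d$. By Lemma 4.1, $\|u\|$ does not increase, so the assumptions of that lemma persist.

A null step decreases $\|u\|^2$ by at least $\|u\|^4/64$, and so increases $\|u\|^{-2}$ by at least $\frac1{64}$. Before each step, $1\le\|u\|^{-2}<\tau^{-2}$. Hence there are at most $64/\tau^2$ null steps.

In a serious step, the change of $\operatorname{err}(\ell_d)$ is at most

$$\lambda\langle d-g,u\rangle=\lambda(q-\|u\|^2)\le-\tfrac\lambda2\|u\|^2.$$

Hence there are at most $2E/(\lambda\tau^2)$ serious steps. The change of $f(x)$ is at most $-\lambda\langle g,u\rangle\le\lambda(\|d\|\|u\|-\frac12\|u\|^2)\le0$. □

### 4.2 Motion Along the Valley

The main procedure has three parameters, which satisfy $M\ge64$ and $0<M\delta^2\le\sigma\le\delta/18$.

> **Descend$(\delta,\sigma,M)$**  (13)
>
> Set $\ell_d=\ell$ and $d=s$. While $\|d\|>\sigma$, repeat:
>
> 1. Compute
> $$u=s-d,\qquad\kappa=\frac{\sigma^{1/2}\|d\|^{3/2}}M,\qquad m=\frac{\delta^2-\|u\|^2}{2(\langle u,d\rangle+4\kappa)}.$$
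> 2. Perform Step$(u+md,\ \delta^2/4)$.
> 3. If now $\langle s-d,d\rangle\le-\kappa$, make a *turn*: replace $\ell_d$ by the convex combination of $\ell_d$ and $\ell$ with the shortest slope.

The number $m$ controls the speed along $-d$. We show that null steps increase $m\kappa$, that a turn at worst halves it, and that turns are rare.

**Lemma 4.3** *Suppose that initially $\|s\|\le\delta$, $\operatorname{err}(\ell)\le16\lambda$, and $f(x)-f_*\le\Gamma$. Put*

$$E=48\lambda\Big(\frac{M\delta}\sigma\Big)^2+\frac{8\Gamma}M.\tag{14}$$

*Then (13) makes at most $20E/(\lambda\delta^2)$ steps. Throughout the procedure, $f(x)$ does not increase, and*

$$\|d\|\le\delta,\qquad\|s-d\|<\delta,\qquad\operatorname{err}(\ell)\le16\lambda,\qquad\operatorname{err}(\ell_d)\le E.$$

*Proof* **Invariant.** Put $Y=\langle u,d\rangle+4\kappa$. We claim that at the start of each iteration

$$\|d\|\le\delta,\qquad\|u\|<\delta,\qquad Y>3\kappa.\tag{15}$$

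Initially this holds because $u=0$. Assume (15). Since $\|d\|>\sigma\ge M\delta^2$,

$$\delta^2\|d\|\le\kappa\le\|d\|^2/M\le\delta^2/64.\tag{16}$$

Thus $m>0$ and $m\|d\|\le\delta^2\|d\|/(6\kappa)\le\frac16$. As $\delta\le1/1152$, Lemma 4.1 applies with $v=u+md$.

Let $u^+=s^+-d$ and $Y^+=\langle u^+,d\rangle+4\kappa$ be the values after the step and before a possible turn. Since $\alpha\le\delta^2/64$, inequality (16) gives $Y^+\ge Y-4\alpha\|d\|>2\kappa$. The definition of $m$ says that $\|u\|^2+2mY=\delta^2$. Therefore, by item 3 of Lemma 4.1,

$$\|u^+\|^2+2mY^+\le\delta^2-16\alpha^2.\tag{17}$$

In particular, $\|u^+\|<\delta$. If there is no turn, (15) is preserved.

A turn replaces $d$ by $d+\beta u^+$ and $u^+$ by $(1-\beta)u^+$, where

$$\beta=\min\{1,-\langle u^+,d\rangle/\|u^+\|^2\}.$$

Neither norm increases, and the two new vectors are orthogonal. So (15) holds at the next iteration in this case too.

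**Number of turns.** Comparing $\beta$ with the admissible coefficient $\kappa/\delta^2$, we see that a turn gives

$$\|d_{\rm new}\|^2\le\|d\|^2-\frac{\kappa^2}{\delta^2}=\|d\|^2\Big(1-\frac{\sigma\|d\|}{M^2\delta^2}\Big).$$

Hence $1/\|d\|$ grows by at least $\sigma/(2M^2\delta^2)$. Before each turn it is less than $1/\sigma$. So the number $N$ of turns satisfies

$$N+1\le2(M\delta/\sigma)^2+2\le3(M\delta/\sigma)^2.\tag{18}$$

**Number of null steps.** Put $m^+=(\delta^2-\|u^+\|^2)/(2Y^+)$. By (17),

$$m^+\ge m+\frac{16\alpha^2}{2Y^+}\ge m\Big(1+\frac{16\alpha^2}{\delta^2}\Big).$$

So no step decreases $m\kappa$, and a null step multiplies it by at least $1+\delta^2/256\ge2^{\delta^2/256}$.

Since $Y^+>2\kappa$, we have $m^+\kappa\le(\delta^2-\|u^+\|^2)/4$. If the loop continues after a turn, the new value of $m\kappa$ is at least $(\delta^2-\|u^+\|^2)/8$. Thus a turn at worst halves $m\kappa$. This quantity starts at $\delta^2/8$ and never exceeds $\delta^2/4$. Hence the number of null steps is at most

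$$256(N+1)/\delta^2\le16E/(\lambda\delta^2).$$

**Number of serious steps.** By the definition of $m$,

$$\langle u,v\rangle=\|u\|^2+mY-4m\kappa\ge\delta^2/2-4m\kappa.$$

In a serious step $q\le\delta^2/4$, and so

$$\langle d-g,v\rangle=q-\langle u,v\rangle\le4m\kappa-\delta^2/4.\tag{19}$$

By (15) and (16), $\langle d,v\rangle\ge-\kappa+Mm\kappa$. By Lemma 4.1, the change of $f(x)$ is therefore at most

$$-\lambda\langle g,v\rangle\le\lambda\big(4m\kappa-\delta^2/4+\kappa-Mm\kappa\big)\le-\tfrac12\lambda Mm\kappa.$$

Summing over the serious steps gives $4\lambda\sum m\kappa\le8\Gamma/M$.

Now consider $\operatorname{err}(\ell_d)$. It is at most $16\lambda$ initially, and a turn adds at most $16\lambda$. A serious step changes it by at most $\lambda$ times the right-hand side of (19). Hence, at any moment when $N_1$ serious steps have been made,

$$0\le\operatorname{err}(\ell_d)\le16\lambda(N+1)+\frac{8\Gamma}M-\frac{\lambda\delta^2N_1}4\overset{(18)}\le E-\frac{\lambda\delta^2N_1}4.$$

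This proves both $\operatorname{err}(\ell_d)\le E$ and $N_1\le4E/(\lambda\delta^2)$. □

### 4.3 The Complete Scheme

The method works in epochs $k=0,1,\dots$. In epoch $k$, put

$$T=T_k=2^{k/b},\qquad\lambda=T^{-a},\qquad\delta=T^{-b}/1152.$$

Thus $\delta$ is halved from one epoch to the next. The other parameters depend on the class.

*Case 0.* The problem is in $\mathcal P_0$, $\frac14\le b\le\frac12$, and $a=\frac32-2b$. We take $M=64$ and $\sigma=\frac\delta{18}T^{b-1/2}$, and run the method on $Q'$ instead of $Q$.

*Case 1.* The problem is in $\mathcal P_1$, and $a,b>0$ satisfy $a+b\le1$ and $2a+6b\le3$. We take $M=64\,T^{\min\{b,\,1/2-b\}}$ and $\sigma=\frac\delta{18}$.

In both cases $M\ge64$ and $M\delta^2\le\sigma\le\delta/18$.

> **Subgradient Method with Two Aggregates**  (20)
>
> Start with $x=0$ and $s=0$. In epoch $k\ge0$:
>
> 1. Set $\ell_d=\ell$ and $d=s$. Call the oracle at $x$, and replace $\ell$ by the linearization of $f$ at $x$. Run Align$(d,2\delta/3)$.
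> 2. Run Descend$(\delta,\sigma,M)$.
> 3. With the resulting $d$, run Align$(d,\delta/9)$.

For the analysis, the initial minorant with slope $0$ is the constant $f_*$. The method does not need to know this value.

**Theorem 4.1** *In Cases 0 and 1, there is a constant $C=C(a,b)$ with the following property. For every test point $x_t$ of method (20), some convex combination $\bar\ell_t$ of the linearizations $f(x_j)+\langle\nabla f(x_j),\cdot-x_j\rangle$, $j\le t$, satisfies*

$$\bar\ell_t(y)\ge f(x_t)-Ct^{-a}-Ct^{-b}\|y-x_t\|,\qquad y\in Q.\tag{21}$$

*In particular, $x_t$ is $(Ct^{-a},Ct^{-b})$-stationary. The test points and the weights of $\bar\ell_t$ are computed without function values. In Case 0, we also have $f(x_t)-f_*\le Ct^{-1/2}$.*

*Proof* **Invariant.** We claim that each epoch starts with $\|s\|\le\delta/3$ and $\operatorname{err}(\ell)\le16\cdot2^{a/b}\lambda$. This holds for $k=0$.

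By Lemma 4.2, Stage 1 takes $O(\delta^{-2})$ calls and ends with $\|s\|\le\delta$ and $\operatorname{err}(\ell)\le16\lambda$. By Lemma 4.3, Stage 2 ends with $\|d\|\le\sigma\le\delta/18$ and $\|s-d\|<\delta$. So Lemma 4.2 applies to Stage 3, which ends with $\|s\|\le\delta/6$ and $\operatorname{err}(\ell)\le16\lambda$. This proves the claim for the next epoch. The value of $f$ at the center never increases.

**Length of an epoch.** Let $\Gamma_k\le1$ be the value of $f(x)-f_*$ at the start of epoch $k$, and define $E$ by (14) with $\Gamma=\Gamma_k$. By Lemmas 4.2 and 4.3, the epoch takes $O(E/(\lambda\delta^2))$ calls.

In Case 1, the inequalities on $a$ and $b$ give

$$E/(\lambda\delta^2)=O\big(M^2T^{2b}+T^{a+2b}/M\big)=O(T).$$

In Case 0, we have $E=O(T^{-1/2})+\Gamma_k/8$. Evaluating $\ell_d$ at $x_*$ after Stage 2, and using $\|x-x_*\|\le3$, we get

$$\Gamma_{k+1}\le E+3\sigma=O(T_k^{-1/2})+\Gamma_k/8.$$

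Since $T_{k+1}^{1/2}\le4T_k^{1/2}$, it follows that $\Gamma_k=O(T_k^{-1/2})$. Hence $E/(\lambda\delta^2)=O(T^{a+2b-1/2})=O(T)$ in this case too.

Consequently, $t=O(T_k)$ for all times $t$ in epoch $k$.

**Test points.** Each test point lies within distance $\lambda$ of the center from which it was generated. In Case 0 we have $a\ge\frac12$, and so

$$f(x_t)-f_*\le\Gamma_k+\lambda=O(t^{-1/2}).$$

At that center there is a minorant with error $O(\lambda)$ and slope of norm at most $2\delta$. It is $\ell_d$ in Stage 1, and $\ell$ in Stages 2 and 3. Its value at $x_t$ is therefore at least $f(x_t)-O(\lambda)$. In Stage 1 of epoch 0, which has bounded length, we use the linearization at $x_t$ instead.

Each of these minorants is a convex combination, with known weights, of linearizations and of functions $\ell'$ from (11). Deleting the terms with $\nu$ can only increase it on the set where the method runs. The result is the required function $\bar\ell_t$, and it satisfies (21) on this set. In Case 0, Lemma 2.2 extends (21) from $Q'$ to $Q$, because $a\ge b$. □

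*Proof of Theorem 2.1* We begin with sufficiency. Item 2 is Case 1 of Theorem 4.1. For item 1 with $a\le\frac12$, the objective bound of Case 0 gives (2) with $\delta=0$. For $\frac12<a\le1$, apply Case 0 with the exponent $(3-2a)/4\ge b$. Item 3 follows from Lemma 2.1, applied to the pair $(\frac34,\frac38)$ on $\mathcal P_0$ and to the pair $(\frac35,\frac3{10})$ on $\mathcal P_1$.

For necessity, put $b'=\min\{b,\frac12\}$. If $(a,b)$ is attainable on $\mathcal P_i$, then Lemma 2.1 gives (7) with the exponents $(a,b')$. By Theorem 3.1, $2a+(4+2i)b'\le3$. If $i=1$, or if $i=0$ and $a>\frac12$, this forces $b'=b$. Theorem 3.2 supplies the remaining inequality.

Finally, if $\rho(x_t)\le Ct^{-b}$ with $b>0$, then $y_t=\operatorname{prox}(x_t)$ satisfies (7) with the exponents $(2b',b')$. Hence $(8+2i)b'\le3$, and again $b'=b$. □

## 5 Primal-Dual Interpretation

Consider the taxation model of [5, Sect. 4.3]. Let $U$ be the compact convex set of joint production plans, $\varphi$ the continuous concave total utility, $Pu$ the pollution caused by plan $u$, and $h$ the vector of limits. The regulator minimizes

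$$f(p)=\max_{u\in U}\mathcal L(u,p),\qquad\mathcal L(u,p)=\varphi(u)+\langle p,h-Pu\rangle,$$

over taxes $p\ge0$. It observes only the subgradient $h-Pu_t$, where $u_t$ is the producers' response to the tax $p_t$. This information is enough to run method (20).

**Corollary 5.1** *Suppose that this problem and the exponents $a,b$ fall under Case 0 or Case 1, and that the taxes are generated by (20). Let $\bar u_t$ be the average of $u_1,\dots,u_t$ with the weights of $\bar\ell_t$. Then for every $t$ there is a vector of unused allowances $\xi_t\ge0$ such that*

$$\big[f(p_t)-\mathcal L(\bar u_t,p_t)\big]+\langle p_t,\xi_t\rangle\le Ct^{-a},\qquad\|P\bar u_t+\xi_t-h\|\le Ct^{-b}.\tag{22}$$

*Proof* The linearization of $f$ at $p_j$ is $\mathcal L(u_j,\cdot)$. By concavity, $\mathcal L(\bar u_t,\cdot)\ge\bar\ell_t$. By (21) and the minimax theorem, there is a vector $s$ with $\|s\|\le Ct^{-b}$ such that

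$$\mathcal L(\bar u_t,y)-\langle s,y-p_t\rangle\ge f(p_t)-Ct^{-a},\qquad y\ge0.$$

The slope $\xi_t=h-P\bar u_t-s$ of the left-hand side must be nonnegative. Taking $y=0$ gives the first inequality in (22). □

The bracket in (22) is the total profit that the producers give up by following $\bar u_t$ at the current tax. On $\mathcal P_0$ it can be made $O(t^{-3/4})$ with excess pollution $O(t^{-3/8})$, or $O(t^{-1})$ with excess pollution $O(t^{-1/4})$.

For balance constraints $Pu=h$, prices may have either sign and $\xi_t=0$. In that model, (22) for any plan in $U$ implies (2). Moreover, each function used in Sect. 3 is a maximum of affine functions over a compact convex set of coefficients, so it is the dual objective of such a model. The lower bounds of Theorem 2.1 therefore apply to every deterministic price rule for balance constraints with guarantees uniform over the class.

## 6 Conclusions

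For deterministic methods with dimension-independent guarantees on $\mathcal P_0$, the proximal residual has exponent $\frac14$ along the double averaging scheme (3), and exponent $\frac38$ along the best possible sequence of test points. A single output point can reach $\frac12$ up to logarithms. The exponent $\frac38$ is compatible with the optimal rate for the objective, and it corresponds to one point on the boundary described in Theorem 2.1.

Our results determine power rates and do not exclude logarithmic improvements on this boundary. They do not settle the cases of randomized methods, fixed dimension, or non-Euclidean norms. The constants in method (20) were chosen to keep the proofs short, and we make no claim about its practical efficiency.
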